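# A Cube-Root Limit for Active Sampling in Min-Max Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active sampling trains a min-max fair model by taking each gradient step on a fresh datapoint from the group that is worst off on a fixed validation set. We determine the cost of reusing this set for convex Lipschitz losses in arbitrary dimension. With $T$ steps and $m\ge T$ validation points per group, the algorithm of Abernethy et al. (2022) has worst-case error $\tilde\Theta(1/\sqrt T+T/m)$. Early stopping therefore gives the rate $m^{-1/3}$, whereas $m$ steps can give constant error. We also show that the cause is the choice of group, whatever is done with the gradients. No gradient-based update rule, randomized or not, improves on $m^{-1/3}$ within $m^{4/3}$ steps, although the same data suffice for the rate $m^{-1/2}$.

## 1 Introduction

A model is min-max fair if its largest expected loss over several demographic groups is as small as possible. Abernethy et al. (2022) proposed to learn such a model by always training on the group that currently does worst. Algorithm 1 shows this strategy with the update rule left open. It consumes $T$ fresh datapoints, each used once, and $m$ validation points per group, used in every round.

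> **Algorithm 1: Worst-group sampling with an arbitrary learner**
>
> 1. Draw a validation set of $m$ points from each group.
> 2. For $t=1,\dots,T$:
>    - The learner proposes a model $\theta_t$.
>    - Let $i_t$ be the group with the largest validation loss at $\theta_t$.
>    - Draw a fresh point $z_t$ from group $i_t$. Give the learner $i_t$ and $\nabla\ell(\theta_t;z_t)$.
> 3. The learner returns a model $\hat\theta$.

When the learner is stochastic gradient descent (SGD), Theorem 1 of Abernethy et al. bounds the error by $1/\sqrt T$ plus twice the uniform deviation between validation and population losses. For general convex losses, this deviation can be a constant once the dimension is of order $m$ (Feldman, 2016). Counting the possible sequences of selected groups replaces it by roughly $\sqrt{T/m}$, which yields the rate $m^{-1/4}$. If reuse were harmless, the rate would be $m^{-1/2}$.

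We show that the correct exponent is $1/3$.

- **A dimension-free guarantee (Theorem 1).** Up to a logarithm, reuse costs SGD only $T/m$. The reason is that a group whose validation loss is easy to overfit is selected rarely.
- **A matching lower bound (Theorem 2).** Suppose that a learner has error $O(1/\sqrt T)$ when validation losses are exact. Then it has error $\Omega(\min\{1,T/m\})$ on some problem with two groups.
- **A limit for all learners (Theorem 3).** With logarithmically many groups, every learner has error $\Omega(\min\{m^{-1/3},T^{-1/4}\})$ on some problem.

The lower bounds hold even if the learner receives the exact population gradient of the selected group.

## 2 Preliminaries

There are $g\ge2$ groups, with distributions $D_1,\dots,D_g$. Models lie in a compact convex set $\Theta\subset\mathbb R^d$, and $\|\cdot\|$ is the Euclidean norm.

**Assumption 1.** The set $\Theta$ contains $0$ and lies in the unit ball. For every $z$, the loss $\ell(\cdot;z)$ is convex and $1$-Lipschitz on $\mathbb R^d$, and $|\ell(0;z)|\le1$.

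An *instance* is a loss together with group distributions, subject to Assumption 1. Let $v_i(\theta)=\mathbb E_{z\sim D_i}\ell(\theta;z)$, and let $\hat v_i(\theta)$ be the average loss on the validation set of group $i$. We write

$$V(\theta)=\max_i v_i(\theta),\qquad \operatorname{err}(\theta)=V(\theta)-\min_\Theta V .$$

A *learner* is any measurable, possibly randomized rule for choosing $\theta_1,\dots,\theta_T,\hat\theta\in\Theta$ in Algorithm 1. It knows $\Theta,T,m,g$ and otherwise sees only the group indices and gradients. Its memory and computation are unrestricted. Ties between groups go to the smallest index, and $\nabla\ell$ denotes the subgradient of least norm.

An instance is *exact* if every $D_i$ is a point mass, so that $\hat v_i=v_i$. Expectations include the draw of the validation sets. The symbols $C$ and $c_0$ denote positive absolute constants, which may change between occurrences.

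**Remark 1.** The data themselves allow a square-root rate. Stochastic saddle-point mirror descent, reading one validation point per group in each of $m$ rounds, has error $O(\sqrt{\ln g/m})$ in every dimension (Nemirovski et al., 2009). It maintains weights on the groups and so is not of the form of Algorithm 1.

## 3 Algorithms and Analysis

### 3.1 A Dimension-Free Guarantee

The learner of Abernethy et al. is the following.

> **Algorithm 2: Min-max SGD**
>
> Start at $\theta_1=0$ and set $\theta_{t+1}=\operatorname{Proj}_\Theta\big(\theta_t-\nabla\ell(\theta_t;z_t)/\sqrt T\big)$. Return $\hat\theta=\frac1T\sum_{t\le T}\theta_t$.

**Theorem 1.** *For every instance and all $T\le m$, Algorithm 2 satisfies*

$$\mathbb E\operatorname{err}(\hat\theta)\le C\left(\frac1{\sqrt T}+\frac Tm\ln\frac{em}{T}+\sqrt{\frac{\ln g}{m}}\right).$$

We split each loss into an affine part, which cannot be overfitted, and a nonnegative remainder. For a group selected in a fraction $p$ of the rounds, the mean remainder turns out to be at most $1/p$ times a duality gap. Such a group reveals about $pT$ bits of its validation set. The two factors of $p$ cancel in Bernstein's inequality.

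**Lemma 1.** *For every group $i$ and $p\in[0,1]$, there is a decomposition*

$$\ell(\theta;z)=b_{i,p}(z)+\langle G_{i,p}(z),\theta\rangle+r_{i,p}(\theta;z)$$

*with $|b_{i,p}|\le3$, $\|G_{i,p}\|\le1$ and $0\le r_{i,p}\le4$ on $\Theta$, such that for all $\theta\in\Theta$,*

$$p\,\mathbb E_{z\sim D_i}r_{i,p}(\theta;z)\le V(\theta)-\min_\Theta\big(pv_i+(1-p)V\big).$$

*Proof.* Let $\theta^\circ$ attain the minimum. By first-order optimality, there are $G\in\partial v_i(\theta^\circ)$ and $G'\in\partial V(\theta^\circ)$ with $\langle pG+(1-p)G',\theta-\theta^\circ\rangle\ge0$ on $\Theta$.

Every subgradient of a finite expectation of convex functions is the expectation of a measurable selection of subgradients (Bertsekas, 1973). So $G=\mathbb E\,G_{i,p}(z)$ with $G_{i,p}(z)\in\partial\ell(\theta^\circ;z)$. Take the affine part to be $\ell(\theta^\circ;z)+\langle G_{i,p}(z),\theta-\theta^\circ\rangle$. The bounds on the three parts follow from Assumption 1. Finally,

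$$\begin{aligned}
p\,\mathbb E\,r_{i,p}(\theta;z)&\le p\big(v_i(\theta)-v_i(\theta^\circ)\big)+(1-p)\langle G',\theta-\theta^\circ\rangle\\
&\le p\big(v_i(\theta)-v_i(\theta^\circ)\big)+(1-p)\big(V(\theta)-V(\theta^\circ)\big),
\end{aligned}$$

and $v_i(\theta)\le V(\theta)$. ∎

*Proof of Theorem 1.* Define

$$\Lambda=\min_{\theta\in\Theta}\frac1T\sum_t v_{i_t}(\theta),\qquad \Gamma_t=V(\theta_t)-\Lambda,\qquad \Gamma=\frac1T\sum_t\Gamma_t,\qquad R=\frac1T\sum_t v_{i_t}(\theta_t)-\Lambda .$$

Since $\Lambda\le\min_\Theta V$, we have $\Gamma_t\ge0$ and $\operatorname{err}(\hat\theta)\le\Gamma$. Also $\Gamma\le4$ and $|R|\le4$.

Put $\rho=T/m$, $B=\rho\ln(e/\rho)$ and $\beta=\ln(6gT^3)$. We will prove

$$\mathbb E\,\Gamma\le C\big(T^{-1/2}+B+\sqrt{\beta/m}\big).\tag{1}$$

This suffices, because $\sqrt{\ln(6T^3)/m}\le CT^{1/4}/\sqrt m\le C(T^{-1/2}+\rho)$. We may assume $\beta\le m$, as otherwise (1) is trivial.

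*Step 1: regret.* Let $\nabla_t=\nabla\ell(\theta_t;z_t)$. Its conditional mean $\bar\nabla_t$, given the validation sets and the earlier rounds, lies in $\partial v_{i_t}(\theta_t)$. Hence

$$TR\le\max_{\theta\in\Theta}\sum_t\langle\nabla_t,\theta_t-\theta\rangle+\sum_t\langle\bar\nabla_t-\nabla_t,\theta_t\rangle+\Big\|\sum_t(\bar\nabla_t-\nabla_t)\Big\| .$$

The first term is at most $\sqrt T$ by the regret bound for online gradient descent. The second has mean zero, and the third has mean at most $\sqrt T$. Thus $\mathbb ER\le2/\sqrt T$.

*Step 2: removing one validation set.* Draw in advance one fresh point for every group and round. For a group $i$ and a set $J\subseteq[T]$, consider the run that selects $i$ in the rounds of $J$, and in all other rounds selects the worst validation group other than $i$.

The iterates $\theta^{i,J}_t$ of this run are independent of the validation set of group $i$. They equal the true iterates when $J=\{t:i_t=i\}$.

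*Step 3: concentration.* Fix $i$ and $p\in\{0,1/T,\dots,1\}$. The vector $(b_{i,p}(z),G_{i,p}(z))$ has norm at most $\sqrt{10}$. A second-moment bound and McDiarmid's inequality show that its validation mean is within $C\sqrt{\beta/m}$ of its expectation, except with probability $e^{-\beta}$.

Next fix $i,J,t$, and put $p=|J|/T$ and $x=\ln\binom T{|J|}+\beta$. Let $r$ and $\hat r$ be the population and validation means of $r_{i,p}(\theta_t^{i,J};\cdot)$. The variance of this function is at most $4r$. By Step 2 and Bernstein's inequality, except with probability $2e^{-x}$,

$$|\hat r-r|\le\sqrt{8rx/m}+3x/m.\tag{2}$$

The failure probabilities of all these events sum to at most $g(T+1)(2T+1)e^{-\beta}\le1/T$. Assume for now that none of them fails.

*Step 4: cancellation.* Take $J=\{t:i_t=i\}$. Pointwise, $\frac1T\sum_tv_{i_t}\le pv_i+(1-p)V$, so Lemma 1 gives $pr\le\Gamma_t$. Moreover $x/m\le\rho\,p\ln(e/p)+\beta/m$, where the first term is $0$ if $p=0$.

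- If $p\ge\rho$, then $r\rho\,p\ln(e/p)\le B\Gamma_t$.
- If $p<\rho$, then $r\rho\,p\ln(e/p)\le4B^2$, because $r\le4$ and $p\ln(e/p)$ is increasing on $[0,1]$.

In both cases $x/m\le B+\beta/m$. Adding the deviation of the affine part to (2), we obtain for all $i$ and $t$

$$|\hat v_i(\theta_t)-v_i(\theta_t)|\le\delta_t:=\sqrt{8B\Gamma_t}+C\big(B+\sqrt{\beta/m}\big).$$

By the choice of $i_t$, we have $V(\theta_t)\le v_{i_t}(\theta_t)+2\delta_t$. Averaging over $t$ gives

$$\Gamma\le R+2\sqrt{8B\Gamma}+C\big(B+\sqrt{\beta/m}\big).$$

Since $2\sqrt{8B\Gamma}\le\Gamma/2+16B$, it follows that $\Gamma\le2R+C(B+\sqrt{\beta/m})$. On the failure event we use $\Gamma\le2R+12$. Taking expectations and applying Step 1 proves (1). ∎

### 3.2 Lower Bounds for Every Update Rule

In this subsection $\Theta$ is the unit ball. The dimension is sufficiently large in terms of the numerical parameters of each statement, independently of the learner.

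**Theorem 2.** *Let $T,m,A\ge1$. Suppose that a learner has expected error at most $A/\sqrt T$ on every exact instance with two groups. Then, on some instance with two groups,*

$$\mathbb E\operatorname{err}(\hat\theta)\ge c_0\left(\frac1{\sqrt T}+\frac1{A^3}\min\Big\{1,\frac Tm\Big\}\right).$$

On exact instances, Algorithm 2 is the projected subgradient method for $V$, so it satisfies the hypothesis with $A=1$. For two groups, Theorem 1 is therefore tight up to the factor $\ln(em/T)$.

A learner might hope to overfit less by optimizing more slowly. The next theorem makes no assumption on the learner.

**Theorem 3.** *Let $T,m\ge1$ and $g\ge2+\log_2m$. Every learner has an instance on which*

$$\mathbb E\operatorname{err}(\hat\theta)\ge c_0\left(T^{-1/2}+\min\{m^{-1/3},T^{-1/4}\}\right).$$

Applying Theorem 1 with $\min\{T,\lceil(m/\ln m)^{2/3}\rceil\}$ steps gives a nearly matching upper bound.

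**Corollary 1.** *Let $m\ge3$, $T\le m^{4/3}$ and $2+\log_2m\le g\le\exp(m^{1/3})$. The best worst-case expected error of any learner lies between*

$$c_0\big(T^{-1/2}+m^{-1/3}\big)\quad\text{and}\quad C\big(T^{-1/2}+(\ln m/m)^{1/3}\big).$$

*Algorithm 2 with a shortened horizon attains the upper bound.*

Both theorems rest on one construction. The learner has to move along a hidden direction $w$. Each round reveals at most one new vector $\varepsilon w+e$, where $e$ is a unit noise vector, so progress along $w$ leaves noise in the model.

The noise vectors sit on the nodes of a binary tree. Each turn of the revealed path records whether a particular datapoint occurs in a validation set. The datapoints that are missing penalize the noise farther down that path, and the validation losses never show this penalty. In the following proposition, $c_s$ is the coefficient that the output puts on the $s$-th vector of the path, and $c_{>n}=(c_s)_{s>n}$.

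**Proposition 1.** *Let $\varepsilon,\delta\in(0,1]$ and $K\ge0$, and take integers $0=n_0<n_1<\dots<n_K\le\min\{m,T\}$. There is a random instance with groups $0,\dots,K$ that has the following properties.*

*Group $k\ge1$ gives probability $1/(16m)$ to each element of $I_k=\{n_{k-1}+1,\dots,n_k\}$. Let $\mu_k$ be the total probability of the elements of $I_k$ that are missing from its validation set. For every learner, with probability at least $1-\delta$, there is $c\in\mathbb R^T$ with $\|c\|\le1$ such that:*

*(a) $4\operatorname{err}(\hat\theta)\ge\varepsilon-\varepsilon^2\sum_sc_s-\delta$.*

*(b) $4\operatorname{err}(\hat\theta)\ge\mu_k\|c_{>n_k}\|-\delta$ for every $k\ge1$.*

*(c) Call the exact instance with group losses $\hat v_0,\dots,\hat v_K$ the frozen instance. With the same random seed, the learner returns the same $\hat\theta$ on it, and (a) also holds for its error there.*

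The proof is in Appendix A. Below we take $\delta$ small enough to be absorbed in the constants. We reach the required number of groups by adding groups with constant loss $-1$, which are never selected.

We use two consequences. First, take $K=0$ and $\varepsilon=1/(4\sqrt T)$. Since $\sum_sc_s\le\sqrt T$, part (a) gives an instance with

$$\mathbb E\operatorname{err}(\hat\theta)\ge c_0/\sqrt T.\tag{3}$$

Second, the number of validation points falling in $I_k$ has mean and variance at most $|I_k|/16$. Chebyshev's inequality yields

$$\Pr\Big[\mu_k<\frac{|I_k|}{32m}\Big]\le\frac{16}{49|I_k|}\le\frac1{3|I_k|}.\tag{4}$$

*Proof of Theorem 2.* By (3), it suffices to obtain the second term, and we may assume $T\ge(128A)^2$. Apply Proposition 1 with

$$K=1,\qquad \varepsilon=32A/\sqrt T\le\tfrac14,\qquad n_1=\min\{m,\lfloor1/(16\varepsilon^2)\rfloor\}.$$

The frozen instance is exact. By the hypothesis and Markov's inequality, four times the error on it is below $\varepsilon/2$ with probability at least $3/4$. Part (c) then gives $\sum_sc_s\ge3/(8\varepsilon)$, provided $\delta\le\varepsilon/8$. The first $n_1$ coefficients contribute at most $\sqrt{n_1}\le1/(4\varepsilon)$, so

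$$\|c_{>n_1}\|\ge\frac1{8\varepsilon\sqrt T}=\frac1{256A}.$$

By (4), with probability at least $2/3$ we have $\mu_1\ge n_1/(32m)\ge c_0A^{-2}\min\{1,T/m\}$. All these events hold together with probability at least $5/12-\delta$. Part (b) now gives the bound on average over the random instance, and hence for some fixed instance. ∎

*Proof of Theorem 3.* Let $n=\lceil\max\{m^{2/3},\sqrt T\}\rceil$. If $T\le n$, then (3) suffices. So assume $T>n$. We must prove a lower bound of $c_0/\sqrt n$.

Set $\varepsilon=1/(4\sqrt n)$, $n_1=\min\{n,m\}$ and $n_k=4^{k-1}n_1$. Let $K$ be the largest index with $n_K\le\min\{m,T\}$. Then $K+1\le g$.

We have $|I_k|\ge3n_k/4$ and $\sum_k1/|I_k|\le13/9$. By (4), with probability more than $1/2$, every $k$ satisfies $\mu_k\ge n_k/(43m)$. Suppose that this holds, together with the event of Proposition 1. Put $E=4\operatorname{err}(\hat\theta)+\delta$.

If $E>\varepsilon/2$ there is nothing more to show. Otherwise (a) gives $\sum_sc_s\ge2\sqrt n$, and (b) gives $\|c_{>n_k}\|\le43mE/n_k$. Splitting the sum at $n_1,\dots,n_K$ and applying Cauchy–Schwarz to each part,

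$$2\sqrt n\le\sqrt{n_1}+43mE\left(\sum_{k=1}^{K-1}\frac{\sqrt{n_{k+1}}}{n_k}+\frac{\sqrt T}{n_K}\right).$$

The sum over $k$ is at most $4/\sqrt{n_1}$, and $m/\sqrt{n_1}\le n$. Since $n_K>\min\{m,T\}/4$, we also have

$$m\sqrt T/n_K\le4\max\{\sqrt T,\ m/\sqrt T\}\le4n .$$

Hence $\sqrt n\le344\,nE$. So $E\ge1/(344\sqrt n)$ with probability at least $1/2-\delta$, and averaging over the random instance finishes the proof. ∎

**Remark 2 (Mini-batches and resampling).** At the learner's queries in the construction, all datapoints of the selected group have the same gradient (Lemma 3). Both lower bounds therefore hold for mini-batches of any size and for population gradients. They also bound the population error of the variant in Corollary 1 of Abernethy et al., which draws $z_t$ from the validation set.

## 4 Related Work

**Min-max fairness.** Martinez et al. (2020) and Diana et al. (2021) reweight the groups and retrain. Shekhar et al. (2021) study an optimistic version of worst-group sampling. The closest result to ours is Theorem 1 of Abernethy et al. (2022), which relies on uniform convergence. We know of no earlier lower bound for their selection rule, and no dimension-free guarantee for it beyond the counting bound from the introduction.

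**Group distributionally robust optimization.** When the algorithm may choose which group to sample, the sample complexity is $\tilde\Theta(g/\varepsilon^2)$ (Nemirovski et al., 2009; Haghtalab et al., 2022; Soma et al., 2022). Nguyen et al. (2024) restrict sampling to nearly worst groups, and spend additional samples to identify them without dependence on the dimension. These results do not address the exact maximum on a reused sample.

**Adaptive data analysis.** Step 2 of our upper bound is a description-length argument in the manner of Dwork et al. (2015) and Blum and Hardt (2015). On its own it gives deviations of order $\sqrt{T/m}$. Adding noise to the answers gives roughly $T^{1/4}/\sqrt m$ for arbitrary bounded queries (Bassily et al., 2016), which also balances against $1/\sqrt T$ at $m^{-1/3}$. Theorem 1 reaches this rate with the selection rule unchanged.

**Overfitting in convex optimization.** Carmon et al. (2024) separate an affine part from a Bregman remainder to analyze empirical risk minimization. Lemma 1 borrows that idea, with an anchor point that depends on how often the group is selected.

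Hiding a penalty from the sample goes back to Shalev-Shwartz et al. (2009). Amir, Koren and Livni (2021) and Schliserman et al. (2025) steer gradient methods toward such penalties, the latter by encoding the sample in the iterates. The closest lower bound is that of Amir, Carmon, Koren and Livni (2021), who show that full-batch methods need $\Omega(\varepsilon^{-4})$ steps. From them we take the idea of mixing a weak useful direction with sample-dependent noise. In all these works the gradients are computed on the sample that is overfitted. Here the sample acts only through one group index per round, and the main task is to force an arbitrary learner to absorb that information.

The chain of hidden directions and its random rotation follow Nemirovski and Yudin (1983) and Woodworth and Srebro (2017).

## 5 Discussion

**Limitations.** The hard instances are nonsmooth, have very large dimension, and use very small differences between losses. They do not apply to norm-bounded linear models, for which uniform convergence is already dimension-free. The lower bounds do not cover learners that see exact loss values or that store datapoints for later evaluation. A logarithmic gap remains, and we have not determined the optimal rate for $T\gg m^{4/3}$.

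**What the results establish.** For accuracy $\varepsilon$ on general convex problems, min-max SGD needs $\tilde\Theta(\varepsilon^{-3})$ validation points per group, and it must be stopped early. With logarithmically many groups, no learner in Algorithm 1 can use $o(\varepsilon^{-3})$ validation points unless it takes $\Omega(\varepsilon^{-4})$ steps.

## Appendix A: Proof of Proposition 1

We construct $4$-Lipschitz losses. Dividing them by $4$ gives an instance and accounts for the factor $4$ in the statement.

### A.1 The Instance

**Scales.** Let $\xi>0$ be sufficiently small in terms of $T,m,\delta$. Define

$$\gamma_1=\xi,\qquad \nu_u=\xi\gamma_u,\qquad \tau_u=\xi\nu_u,\qquad \gamma_{u+1}=\xi\tau_u\gamma_u,\qquad \zeta=\gamma_{T+2}.$$

The three sequences are decreasing. For $u\le T+1$, draw independent offsets $o_u$ uniformly from $[\gamma_u,2\gamma_u]$.

**Vectors.** A *node* is a binary string $a$ of length $1\le|a|\le T+1$. Its prefix of length $s$ is $a|s$, and its *sibling* is obtained by flipping the last bit.

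Take unit vectors $w$ and $e_a$, one for each node. They are pairwise orthogonal, except that siblings of length $u$ have inner product $1-\tau_u$. Place this configuration in $\mathbb R^d$ by a uniformly random rotation, and let $X$ be its span. Put $x_a=e_a+\varepsilon w$.

**Node functions.** With $\lambda=(T+1)^{-2}$, define

$$\phi(y_1,\dots,y_u)=-\min_sy_s+\lambda\sum_{s=1}^{u-1}s\,|y_s-y_{s+1}|.$$

This function is convex, and it is $2$-Lipschitz in the maximum norm for $u\le T+1$. Repeating its last argument does not change it. Adding $\omega$ to all its arguments lowers it by $\omega$. For a node $a$, let

$$f_a(\theta)=\phi\big(\langle x_{a|1},\theta\rangle,\dots,\langle x_a,\theta\rangle\big)+o_{|a|}.$$

Each $f_a$ is convex and $3$-Lipschitz.

**Groups.** Group $0$ *owns* the nodes ending in $0$. It is a point mass with loss

$$\max\Big\{-\varepsilon,\ \max_{a\text{ owned by }0}f_a(\theta)\Big\}.$$

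Group $k\ge1$ owns the nodes that end in $1$ and have length in $I_k$. Its datapoint $z$ equals each element of $I_k$ with probability $1/(16m)$, and otherwise equals a symbol $\bot_k$. Its loss is

$$\ell(\theta;z)=\max\Big\{-\varepsilon,\ \max_{a\text{ owned by }k}\Big[f_a(\theta)+\nu_{|a|}\Big(\mathbf 1\{z=|a|\}-\frac1{2m}\Big)\Big]\Big\}+H_z(\theta).$$

The penalty is $H_{\bot_k}=0$ and, for $z\in I_k$,

$$H_z(\theta)=\max_{|a|=T+1,\ a_z=0}\bigg[\Big(\sum_{s>n_k}\langle e_{a|s},\theta\rangle^2\Big)^{1/2}-\sqrt\xi\bigg]_+ .$$

The vectors $e_{a|s}$ along a path are orthonormal, so $H_z$ is $1$-Lipschitz. All losses are thus convex, $4$-Lipschitz, and at most $1$ in absolute value at the origin.

At $\theta=w$ we have $f_a=-\varepsilon+o_{|a|}$ and $H_z=0$. In both the instance and its frozen version, therefore,

$$\min_\Theta V\le-\varepsilon+3\xi.\tag{5}$$

### A.2 An Idealized Run

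The validation sets determine a string $h\in\{0,1\}^{T+1}$, with $h_u=1$ exactly when $u$ occurs in one of them. Every prefix of $h$ has an owner. Write

$$F_u=f_{h|u},\qquad x_u=x_{h|u},\qquad S_t=\operatorname{span}(x_1,\dots,x_t).$$

In the *idealized run*, the query $\theta_t$ is answered as follows. Let $u_t$ be the first maximizer of $F_u(\theta_t)$ over $u\le t$. Return the owner of $h|u_t$ and the subgradient $\nabla F_{u_t}(\theta_t)$. Let $\theta_{T+1}$ denote the output of this run.

For a point $\theta$ and a round $t$, consider two conditions.

- **(R1)** The projection of $\theta$ onto $X\cap S_{t-1}^\perp$ has norm at most $\zeta$.
- **(R2)** $|F_u(\theta)-F_j(\theta)|>4\nu_u$ whenever $u<j\le t$.

**Lemma 2.** *For large $d$, with probability at least $1-\delta$, the points $\theta_t$ of the idealized run satisfy (R1) for all $t\le T+1$ and (R2) for all $t\le T$.*

*Proof.* Condition on $h$ and on the learner's seed.

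For (R2), condition also on the rotation. The subgradients of $F_u$ do not involve the offsets. So $\theta_t$ is determined by $u_1,\dots,u_{t-1}$, and belongs to a set of at most $T!$ points that does not depend on the offsets. For a fixed point and fixed $u<j$, the randomness of $o_u$ bounds the failure probability by $8\nu_u/\gamma_u=8\xi$. The total is at most $8\xi\,T^3\,T!\le\delta/2$.

For (R1), condition instead on the offsets. Then $\theta_t$ is a function of $x_1,\dots,x_{t-1}$. Given these vectors, $X\cap S_{t-1}^\perp$ is a uniformly random subspace of $S_{t-1}^\perp$ of dimension less than $2^{T+2}$. The squared norm of the projection thus has mean at most $2^{T+2}/(d-T)$. For large $d$, Markov's inequality and a union bound give failure probability at most $\delta/2$. ∎

We now record some consequences of (R1). Let $\theta\in\Theta$ satisfy it in round $t$, and let $\theta'=\sum_{s<t}c_sx_s$ be its projection onto $S_{t-1}$. Put $c_s=0$ for $s\ge t$, and

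$$\omega=\varepsilon\langle w,\theta'\rangle=\varepsilon^2\sum_sc_s .$$

Then $\|c\|\le1$, $\omega\le\varepsilon$, and $|f_a(\theta)-f_a(\theta')|\le3\zeta$ for every node. For a node $a$ of length $u$, we have $\langle x_a,\theta'\rangle=\omega+\langle e_a,\theta'\rangle$, where

$$\langle e_a,\theta'\rangle=\begin{cases}c_u&\text{if }a=h|u,\\(1-\tau_u)c_u&\text{if }a\text{ is the sibling of }h|u,\\0&\text{otherwise.}\end{cases}\tag{6}$$

Let $\Psi_u(y)=\phi(c_1,\dots,c_{u-1},y,0)$. The minimum inside $\phi$ is at most its value at $y=0$. The two terms of the sum that involve $y$ have weights $u-1$ and $u$. The triangle inequality therefore gives

$$\Psi_u(y)\ge\Psi_u(0)+\lambda|y|.\tag{7}$$

Since $\Psi_1(0)=0$ and $\Psi_u(c_u)=\Psi_{u+1}(0)$, it follows that

$$F_t(\theta')=\Psi_t(0)-\omega+o_t,\qquad \Psi_t(0)\ge0,\qquad \Psi_t(0)\ge\Psi_u(c_u)\ \text{ for }u<t.\tag{8}$$

### A.3 The Real Run Agrees with the Idealized Run

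**Lemma 3.** *Let $\theta\in\Theta$ satisfy (R1) and (R2) in a round $t\le T$, and let $u^*$ maximize $F_u(\theta)$ over $u\le t$. Then the owner of $h|u^*$ is the unique group with the largest validation loss at $\theta$. Near $\theta$, the loss of each datapoint of that group equals $F_{u^*}$ plus a constant.*

*Proof.* Let $M=F_{u^*}(\theta)$. Call a node *near* if it is $h|u$ or the sibling of $h|u$ for some $u\le t$. Call it *far* otherwise. By (6), a near node $a$ of length $u$ satisfies

$$|f_a(\theta)-F_u(\theta)|\le2\tau_u+6\zeta\le\frac{\nu_u}{4m}.\tag{9}$$

*Step 1: far nodes are dominated.* We claim that for every far node $a$, some $j\le t$ satisfies

$$F_j(\theta')-f_a(\theta')\ge\tfrac14\gamma_{\min\{j,|a|\}}.\tag{10}$$

Suppose first that $|a|>t$ and that $a$ agrees with $h$ in the first $t-1$ positions. Then (6) gives $F_t(\theta')-f_a(\theta')=o_t-o_{|a|}\ge\gamma_t/4$, and we take $j=t$.

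Every other far node first differs from $h$ at a position $u<t$ with $u<|a|$. By (6),

$$f_a(\theta')=\Psi_u\big((1-\tau_u)c_u\big)-\omega+o_{|a|}.$$

If $|c_u|\le\gamma_u/4$, take $j=u$. We have $F_u(\theta')=\phi(c_1,\dots,c_u,c_u)-\omega+o_u$. By the Lipschitz property of $\phi$, the difference in (10) is at least

$$\gamma_u-2|c_u|-2\gamma_{u+1}\ge\gamma_u/4 .$$

If $|c_u|>\gamma_u/4$, take $j=t$. Convexity and (7) give $\Psi_u((1-\tau_u)c_u)\le\Psi_u(c_u)-\tau_u\lambda|c_u|$. By (8), the difference is at least

$$\tfrac14\lambda\tau_u\gamma_u-2\gamma_{u+1}=\Big(\frac\lambda{4\xi}-2\Big)\gamma_{u+1}\ge\gamma_{u+1}.$$

As $\min\{t,|a|\}\ge u+1$, this proves (10). Passing from $\theta'$ to $\theta$ costs at most $6\zeta$, so

$$f_a(\theta)<F_j(\theta)-4\nu_{\min\{j,|a|\}}.\tag{11}$$

*Step 2: only two nodes matter.* By (R2), every $j\le t$ with $j\ne u^*$ has $F_j(\theta)<M-4\nu_{\min\{j,u^*\}}$. Combine this with (9) for near nodes and with (11) for far nodes. Every node $a$ other than $h|u^*$ and its sibling then has $f_a(\theta)<M-3\nu_{\min\{u^*,|a|\}}$, and hence

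$$f_a(\theta)+\nu_{|a|}<M-2\nu_{u^*}.$$

Likewise, (8) gives $-\varepsilon<F_t(\theta)-4\nu_t$, which implies $-\varepsilon<M-2\nu_{u^*}$.

By (9), the terms for $h|u^*$ and its sibling are at least $M-\nu_{u^*}$ in every loss where they appear. Each is therefore the unique maximizing term in its owner's loss, for every datapoint.

*Step 3: validation points pay no penalty.* Suppose that $z\in I_k$ occurs in the validation set, so $h_z=1$. If $a_z=0$ and $s>n_k\ge z$, then $a|s$ is neither a prefix of $h$ nor the sibling of one. By (6) and (R1), every norm in the definition of $H_z(\theta)$ is at most $\zeta<\sqrt\xi$. So $H_z$ vanishes near $\theta$.

*Step 4: the selected group.* If $u^*>n_K$, then Steps 2 and 3 show that group $0$ is selected, and it owns $h|u^*$.

Otherwise $u^*\in I_k$ for some $k\ge1$, and only groups $0$ and $k$ compete. Let $\hat p$ be the fraction of the validation points of group $k$ that equal $u^*$. By (9),

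$$\Big|\hat v_k(\theta)-\hat v_0(\theta)-\nu_{u^*}\Big(\hat p-\frac1{2m}\Big)\Big|\le\frac{\nu_{u^*}}{4m}.$$

If $h_{u^*}=1$, then $\hat p\ge1/m$ and group $k$ is strictly worse off. If $h_{u^*}=0$, then $\hat p=0$ and group $0$ is strictly worse off. In both cases the owner of $h|u^*$ is selected.

*Step 5: fresh points pay no penalty either.* Suppose that a group $k\ge1$ is selected, so $u^*\le n_k$. Since $c_t=0$ and $F_t(\theta)\le F_{u^*}(\theta)$,

$$\lambda\max_{s\ge u^*}|c_s|\le\lambda\sum_{s=u^*}^{t-1}|c_s-c_{s+1}|\le\phi(c_1,\dots,c_t)-\phi(c_1,\dots,c_{u^*})\le o_{u^*}+6\zeta\le3\xi .$$

By (6), for each $z\in I_k$, every norm in the definition of $H_z(\theta)$ is at most $3\xi\sqrt T/\lambda+\zeta<\sqrt\xi$. All penalties of this group therefore vanish near $\theta$. Together with Step 2 and continuity, this proves the last assertion. ∎

### A.4 The Error of the Output

Assume the event of Lemma 2. The subgradient of least norm depends only on the function near the query point. By Lemma 3 and induction on $t$, the real run and the run on the frozen instance both coincide with the idealized run. All three return $\hat\theta=\theta_{T+1}$.

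Define $c$ and $\omega$ from $\hat\theta$ as in Section A.2, with $t=T+1$. Group $0$ owns $h$, because $n_K\le T$. So (8) gives

$$v_0(\hat\theta)\ge F_{T+1}(\hat\theta)\ge-\omega+o_{T+1}-3\zeta\ge-\varepsilon^2\sum_sc_s .$$

Subtracting (5) proves (a). Since $\hat v_0=v_0$, it also proves (c).

Finally, suppose that $z\in I_k$ is missing from the validation set. Then $h_z=0$, so $a=h$ is admissible in the definition of $H_z$, and $H_z(\hat\theta)\ge\|c_{>n_k}\|-\zeta-\sqrt\xi$. Every loss is at least $-\varepsilon$ plus its penalty. Hence

$$v_k(\hat\theta)\ge-\varepsilon+\mu_k\|c_{>n_k}\|-\zeta-\sqrt\xi .$$

Subtracting (5) proves (b), since $3\xi+\zeta+\sqrt\xi\le\delta$. ∎
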